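# Ranking Two Episodes Is PEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** An episode is a partially ordered pattern of events. Episodes are commonly ranked by comparing their occurrences with what the independence model predicts. For general episodes, the exact method of Tatti uses finite state machines whose size is bounded only by a double exponential, and it has not been known whether this cost is inherent.

We determine the complexity of the problem. Deciding which of two episodes has the higher compactness score is complete for PEXP, the exponential-time analogue of PP. The same holds for the expected fixed-window support, the expected waiting time, and the expected number and weight of minimal windows. Hardness holds for equally likely symbols and two episodes that differ in one edge. Hence exact ranking has no polynomial-time algorithm, unconditionally, and no singly exponential algorithm unless EXP = PEXP. We also prove that the machines can need doubly exponentially many states.

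## 1 Introduction

A pattern miner returns far more patterns than anyone can read, so its usefulness depends on how they are ranked. For episodes, the sequential patterns of Mannila et al. (1997), the usual approach is to compare an observed statistic with its expectation in a sequence of independent symbols. Gwadera et al. (2005) do this for the number of fixed-size windows containing the episode. Tatti (2014) does it for the compactness of minimal windows, using a $Z$-score.

The difficult part is the expectation. Tatti computes the mean and variance exactly for every episode. For an episode with $N$ nodes, he builds a machine with up to $2^N$ states and then applies a subset construction. The second step is unnecessary for *strict* episodes, in which nodes with equal labels are comparable. For general episodes it leaves a bound of $2^{2^N}$.

**Example 1.** Let $G$ consist of two unrelated chains $a\to b$ and $a\to c$. After reading one $a$, we cannot tell which chain should use it. A deterministic machine must keep both possibilities, so its state is a set of partial matches.

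Tatti argues that exponential cost is probably unavoidable, because matching an episode is NP-hard. This accounts for only one exponential. An occurrence involves just $N$ events and the model has no memory, so one might expect the second exponential to be an artefact of the method.

We show that it belongs to the problem. Comparing two episodes by any of five standard statistics is PEXP-complete (Theorem 1), and the machines can be doubly exponential (Theorem 2). The first result concerns exact comparison and does not rule out approximation.

The proof has three steps. First, chains that compete for the same symbols let a small episode read any cell of an exponentially long array. Second, a random sequence almost never holds a well-formed array, so we build two episodes for which all malformed sequences cancel exactly. Third, minimal windows overlap, which could destroy the cancellation. We prevent this by shielding the relevant part of the sequence from misaligned windows.

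Section 2 gives the definitions and main results. Sections 3–5 carry out the three steps. Section 6 covers related work and Section 7 concludes. Proofs are in the Appendix.

## 2 Preliminaries and Notation

An *episode* is a directed acyclic graph with nodes labelled by symbols from an alphabet $\Sigma$. An *embedding* into a sequence is an injective map from nodes to positions that respects labels and edges. A sequence *covers* the episode if an embedding exists. A *minimal window* is an interval that covers the episode while no proper subinterval does.

We identify a word with the chain that spells it. We write $G\parallel H$ for the disjoint union, and $G;H$ for the disjoint union in which all of $G$ precedes all of $H$.

Consider a two-way infinite sequence of independent, identically distributed symbols, and fix $0<\rho<1$. The *weight* of a window $W$ is $\omega(W)=\rho^{|W|}$. Let $\langle f\rangle$ be the expectation of $f(W)$, where $W$ is the minimal window starting at position 1 and the value is 0 if there is none. Define

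$$p=\langle 1\rangle,\qquad q=\langle\omega\rangle,\qquad \mu=q/p,\qquad S_{ff'}=\Big\langle f(W)\sum_{W'\cap W\neq\emptyset}f'(W')\Big\rangle ,$$

where $W'$ ranges over minimal windows.

If the minimal windows in a test sequence of length $L$ have average weight $r$, the *compactness score* is $sc=\sqrt L\,(r-\mu)/\sigma$. The asymptotic variance $\sigma^2$ is given by Propositions 10–12 of Tatti (2014). Substituting $q=\mu p$ in those formulas cancels all products of first moments and gives $\sigma^2=V/p^2$, where

$$V=S_{\omega\omega}-2\mu S_{\omega1}+\mu^2S_{11},\qquad\text{so that}\qquad sc=\sqrt L\;\frac{rp-q}{\sqrt V}. \tag{1}$$

We study five statistics of an episode:

1. the probability $F(L)$ that $L$ random symbols cover it, with $L$ given in binary;
2. the expected waiting time $\sum_{\ell\ge0}(1-F(\ell))$, whose reciprocal is the rate of non-overlapping occurrences;
3. the rate $p$ of minimal windows;
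4. the expected weight $\mu$;
5. the score $sc$ in a given test sequence.

The *ranking problem* for a statistic asks whether its value for one given episode exceeds its value for another. The input lists the alphabet, positive rational symbol probabilities, and a rational $\rho$. The answer is no if a value is undefined.

PEXP is the class of languages decided by a nondeterministic machine in time $2^{\mathrm{poly}}$, where an input is accepted if most computation paths accept. It contains NEXP.

**Theorem 1.** *For each of the five statistics, the ranking problem is PEXP-complete under polynomial-time many-one reductions. Hardness holds when the symbols are equally likely, $\rho=1/2$, and one episode is obtained from the other by moving one edge.*

PEXP has no polynomial-size circuits (Buhrman et al. 1998). This gives the first part of the following corollary, and completeness gives the rest.

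**Corollary 1.** *None of the ranking problems has a polynomial-time algorithm, even a randomised one with bounded error. On inputs of size $m$, each is solvable in time $2^{\mathrm{poly}(m)}$ if and only if EXP = PEXP. If one is solvable in time $2^{2^{m^{o(1)}}}$, then so is every problem in NEXP.*

**Theorem 2.** *For every $n\ge1$ there is an episode $G$ with $4n^2+4n+2$ nodes, a disjoint union of chains, such that every deterministic automaton testing coverage from right to left has at least $2^{2^n}$ states.*

Tatti's machine $sm(M_G)$, run with his greedy function, is such an automaton (Tatti 2014, Proposition 3). Reversing the edges of $G$ gives the same bound for reading from left to right.

## 3 Addressing a Long Sequence

We store an array of $2^n$ cells in a word. For $1\le i\le n$, the symbols of *level* $i$ are $\alpha_i,\beta_i,\gamma_i$. Level $n+1$ consists of four *cell symbols*. A *perfect* word of level $n+1$ is a single cell symbol. A perfect word of level $i\le n$ has the form

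$$\alpha_i^n\,w_0\,\beta_i^n\;\gamma_i\;\alpha_i^n\,w_1\,\beta_i^n ,$$

where $w_0,w_1$ are perfect of level $i+1$. When no level is given we mean level 1. Such a word has length at most $(4n+2)2^n$.

Write $[u]_j=\alpha_1\cdots\alpha_j\,u\,\beta_j\cdots\beta_1$, and define the *guides* $\chi_{i,0}=\gamma_i\beta_i^n$ and $\chi_{i,1}=\alpha_i^n\gamma_i$. For an address $a\in\{0,1\}^j$ with $0\le j\le n$, and a nonempty word $u$ over the levels greater than $j$, define the *probe*

$$P(a,u)=[\chi_{1,a_1}]_0\parallel\cdots\parallel[\chi_{j,a_j}]_{j-1}\parallel[u]_j .$$

**Example 2.** For $n=1$, a perfect word is $\alpha y\beta\gamma\alpha y'\beta$, and $P(1,u)=\alpha\gamma\parallel\alpha u\beta$. The guide takes the first $\alpha$, which forces $u$ into the right half.

We must also interpret imperfect words. The *defects* of level $i\le n$ are the words $v\gamma_i$ and $\gamma_iv$, where

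$$v\in\{\gamma_i,\ \alpha_i^{n+1},\ \beta_i^{n+1},\ y\alpha_i,\ \beta_iy\}$$

and $y$ is any symbol of level greater than $i$. The defects of level $n+1$ are the words of two cell symbols.

A word $d$ is *sound* if it covers no $P(a,u)$ in which $u$ is a defect of level $|a|+1$. An address $a\in\{0,1\}^n$ is *visible* if $d$ covers $P(a,y)$ for some cell symbol $y$. The *shape* of $d$ is obtained by replacing all cell symbols with one placeholder. Soundness and visibility depend only on the shape.

**Proposition 1.** *In a sound word $d$, the visible addresses can be assigned distinct positions, depending only on the shape, so that $d$ covers $P(a,y)$ if and only if the cell symbol $y$ stands at the position of $a$. A perfect word is sound, and all its addresses are visible.*

Theorem 2 follows from this proposition by a short argument, given in the Appendix.

## 4 Counting with Two Episodes

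We reduce from the following problem. A 3-CNF formula $\varphi$ has variables indexed by $\{0,1\}^n$. It is given by a circuit that decides whether a triple of literals is a clause. Let $g$ be the number of satisfying assignments whose last variable is 0, minus the number whose last variable is 1.

Deciding whether $g>0$ is PEXP-hard by the standard succinct form of the Cook–Levin reduction (see Papadimitriou and Yannakakis 1986). Satisfying assignments correspond bijectively to computation paths, the last variable is 0 on accepting paths, and unused variables are fixed by unit clauses. By padding, we assume that $n$ is sufficiently large and that the circuit has size $\mathrm{poly}(n)$. All constructions below take time $\mathrm{poly}(n)$.

### 4.1 Cancelling incomplete sequences

Take three arrays, numbered $0,1,2$, over disjoint alphabets. A *data word* is any word over their union. Address $a$ of array $j$ is *cell* $3a+j$, so consecutive cells belong to different arrays. We read a cell symbol as two bits, a *value* and a *mark*.

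For $z\in\{0,1\}$, a *$z$-test* is a disjoint union of probes, at most one for each array, that witnesses one of the following:

1. an array is not sound;
2. two cells with the same address have different values;
3. a clause is false when its three variables are read from the three respective arrays;
4. cell 0 has mark 1, or two consecutive cells have different marks;
5. the last cell has value $v$ and a mark different from $v\oplus z$.

Let $D_z(\ell)$ be the number of data words of length $\ell$ that cover no $z$-test.

**Proposition 2.** *We have $D_0(\ell)-D_1(\ell)=g\,h(\ell)$, where $h(\ell)$ is the number of shapes of length $\ell$ in which all arrays are sound and all cells are visible.*

An episode cannot detect that a cell is missing. The marks make this unnecessary, because words with a missing cell contribute equally to both counts.

### 4.2 Selecting a test

There are exponentially many tests, but they are assembled from a list of $O(n^2)$ chains. One episode can choose among them if a suitable table precedes the data.

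**Proposition 3.** *We can construct a word $t$ and episodes $\Lambda_0,\Lambda_1$ such that, for every data word $d$, the word $td$ covers $\Lambda_z$ if and only if $d$ covers a $z$-test. The last symbol of $t$ is a non-data symbol $\dashv$ that occurs nowhere else in $t$.*

### 4.3 Forbidding episodes

It remains to force the table to be present. The next proposition lets a difference of two episodes require one pattern and forbid many others. For symbols $x,y_0,y_1$, put $H_z=(xy_z)\parallel y_{1-z}$.

**Proposition 4.** *Let $t$ be a word and $B_1,\dots,B_m$ nonempty episodes over an alphabet containing $x,y_0,y_1$. Let $A_z(j)$ count the words of length $j$ that cover $H_z;t$ and no $B_i$. Using four new symbols, we can construct in polynomial time episodes $Q_0,Q_1$, differing in one edge, such that*

$$\#\{w:|w|=\ell,\ w\text{ covers }Q_0\}-\#\{w:|w|=\ell,\ w\text{ covers }Q_1\}=\sum_{j\le\ell}\theta(\ell,j)\big(A_0(j)-A_1(j)\big).$$

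*Here $\theta\ge0$, and $\theta(\ell,j)>0$ whenever $\ell-j$ exceeds a fixed polynomial in the input size.*

Combining the three propositions gives our main intermediate result.

**Proposition 5.** *We can construct episodes $Q_0,Q_1$ over $k=\mathrm{poly}(n)$ equally likely symbols, differing in one edge, whose cover probabilities $F_0,F_1$ satisfy the following. The difference $\delta(\ell)=F_0(\ell)-F_1(\ell)$ is a nonnegative multiple of $g$ for every $\ell$. It is zero for $\ell<2^n$, and it is a positive multiple of $g$ for $\ell\ge3^n$.*

Taking $L=3^n$ proves hardness for the first statistic. Summing over $\ell$ proves it for the second.

## 5 From Coverage to Minimal Windows

### 5.1 Constructing the episodes

Rename symbols so that $Q_0$ and $Q_1$ use disjoint alphabets $\Sigma_0,\Sigma_1$ of size $k$. Let $o,c$ be two new *control symbols*, and put $U=Q_0\parallel Q_1$. Start from

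$$oc\,;\,U\,;\,oc\,;\,\big((Q_0;c)\parallel(Q_1;c)\big),$$

and call the two final nodes $c_0$ and $c_1$. Obtain $G_z$ by adding a node $o^*$ labelled $o$, with an edge from the first $c$ and an edge to $c_z$. Each $G_z$ has $N=2|U|+7\ge n$ nodes.

The $M=2k+2$ symbols introduced so far are the *core* symbols. Add unused *blank* symbols until the alphabet has size $A=64M^2$, and make all symbols equally likely. Blanks affect the lengths of minimal windows but not the core events they contain, so we ignore blanks until we compute weights.

Cut the sequence after each $c$ whose nearest preceding control symbol is $o$. This gives independent, identically distributed *blocks*, of mean length $2A$ when blanks are counted. The control symbols of a block read $c^jo^{j'}c$ with $j\ge0$ and $j'\ge1$. We call the first $j$ of them *inner*. By the ergodic theorem, $p$, $q$ and $S_{ff'}$ are long-run averages per position, so they equal the corresponding averages per block divided by $2A$.

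A block is

- *full* if it covers $U$,
- *quick* if it covers $U$ before its last $o$,
- *tight* if it is quick and has exactly one $o$.

Let $E_z(i)=1$ if block $i$ is full and covers $Q_z$ before an inner $c$, and let $E_z(i)=0$ otherwise. Let $e(i)$ be the last position of block $i$. Let $T_z(i)$ be the earliest position at which $G_z$, without its first two nodes, can be completed when reading from the start of block $i$.

**Proposition 6.** *The minimal windows of $G_z$ are the intervals from the last $o$ of block $i-1$ to $T_z(i)$, for those $i$ with $T_z(i)<T_z(i+1)$.*

*If block $i$ is tight and block $i+1$ is full, then $T_z(i)$ is $e(i+1)$ when $E_{1-z}(i+1)=1$, and is the next $c$ after $e(i+1)$ otherwise. In all other cases $T_0(i)=T_1(i)$.*

### 5.2 Comparing the moments

A subscript $z$ now refers to $G_z$. Put $\kappa=|p_0-p_1|$.

**Proposition 7.** *The sign of $p_0-p_1$ is the sign of $-g$.*

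The variance involves pairs of overlapping windows, so we need to compare the two families of windows as a whole. The *core length* of a window is its number of core symbols.

**Proposition 8.** *The minimal windows of $G_0$ and $G_1$ can be coupled, with common blanks independent of everything else, so that the following holds. Call a window discrepant if it belongs to only one of the two families. Every discrepant window has core length greater than $2^n$. The total core length of discrepant windows, averaged per position, is at most $K\kappa$, where $K=51M^24^n$.*

As the test sequence take $s=o\,c\,o\,u\,o\,c\,u\,c\,c$, where $u$ spells a linear extension of $U$. It has length $N$ and covers both episodes, so $r=2^{-N}$ for both.

**Proposition 9.** *Both scores are defined. The sign of $\mu_0-\mu_1$ is the sign of $g$, and the sign of $sc_0-sc_1$ is the sign of $-g$.*

Propositions 7 and 9 prove hardness for the remaining three statistics.

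### 5.3 Computational complexity

The machines are doubly exponential, but a single run changes state only exponentially often. This gives the matching upper bound and completes Theorem 1.

**Proposition 10.** *All five ranking problems are in PEXP.*

## 6 Related Work

The closest work is Tatti (2014), which defines the score, proves its asymptotic normality, and gives the algorithm whose cost we study. It extends Tatti (2009). Gwadera et al. (2005) analysed fixed windows, and Achar and Sastry (2015) studied significance for partial-order episodes. Miners often restrict repeated labels, through injective episodes (Achar et al. 2012) or strict episodes (Tatti and Cule 2012). Tatti's algorithm is singly exponential for these classes. Theorem 1 shows that this cannot extend to all episodes unless EXP = PEXP.

Tatti and Cule (2011) proved that coverage is NP-complete. Feigenbaum et al. (1993) proved that counting the words spelled by the linear extensions of a labelled partial order is span-P-complete. Both problems are solvable in polynomial space. Biegler et al. (2009) gave a singly exponential automaton lower bound for the shuffle of two words. Without gap events, a singly exponential automaton always suffices, so gaps are essential in Theorem 2.

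Several of our ideas have precedents. Benedikt et al. (2013) encounter PEXP when checking Markov chains against two-variable logic, and they address exponentially many positions with recursively defined words. Björklund et al. (2008) use conjunctive queries to navigate exponentially large trees. In those settings, negation or a schema enforces well-formed input. We have neither, which is why we need cancellation. Simulating a union of patterns by one pattern with spare space resembles a construction of Miklau and Suciu (2004). Our marks are a simple form of the parity twist of Cai et al. (1992).

## 7 Discussion and Conclusions

We showed that exact ranking of general episodes under the independence model is PEXP-complete, and that deterministic machines for episodes can be doubly exponential. The difficulty is not specific to the compactness score, since it already arises for the expected waiting time.

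The results have limits. In our hard instances the two values agree to exponentially many digits, so we obtain no comparable lower bound for a ranking that may break near-ties arbitrarily. The alphabet also grows with the episode. Finally, the worst-case number of states lies between $2^{2^{\Omega(\sqrt N)}}$ and $2^{2^N}$, and we do not know the correct top exponent.

## A Proofs

For a word $d$ over one array alphabet, define subsequences $d_b$, called *segments*, as follows. The empty address has segment $d$. Let $|b|=i-1<n$. If $d_b$ has exactly one $\gamma_i$, then $d_{b0}$ and $d_{b1}$ consist of its symbols of level greater than $i$ to the left and right of $\gamma_i$, respectively. Otherwise both are empty. The positions of a segment depend only on the shape, and distinct addresses of equal length have disjoint segments.

**Lemma 1.** *Let $1\le i\le|a|$ and $b=a_1\cdots a_{i-1}$. Suppose that an embedding of $P(a,u)$ maps all nodes of level at least $i$ into $d_b$, and that $d_b$ covers no defect of level $i$. Then all nodes of greater level are mapped into $d_{ba_i}$. In each chain containing such nodes, $\alpha_i$ is mapped before all of $d_{ba_i}$, and $\beta_i$ after all of it.*

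*Proof.* The $i$th guide needs a $\gamma_i$, and $d_b$ has at most one. If $a_i=1$, the guide uses $n$ copies of $\alpha_i$ to its left, and $d_b$ has no others there. Every chain with nodes of greater level therefore has its $\alpha_i$, those nodes, and its $\beta_i$ to the right of $\gamma_i$. The absence of $\gamma_iy\alpha_i$ and $\gamma_i\beta_iy$ gives the last claim. The case $a_i=0$ is symmetric. ∎

*Proof of Proposition 1.* Embed $P(a,y)$ in a sound word. We apply Lemma 1 for $i=1,\dots,n$ in turn.

Suppose it has been applied at the first $j$ levels, and let $b=a_1\cdots a_j$. If $d_b$ covered a defect $u$ of level $j+1$, we could embed $P(b,u)$: keep the first $j$ guide chains, keep the outer $2j$ nodes of the last chain, and map $u$ into $d_b$. This contradicts soundness, so the induction continues.

At the end, $y$ is mapped into $d_a$, which does not contain two cell symbols. Hence $d_a=y$, and we assign this position to $a$. A visible address admits some $y$, so the equivalence follows.

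In a perfect word, each segment is perfect and covers no defect of its own level. Lemma 1 then shows that the word is sound. To embed $P(a,d_a)$, place each guide on the side opposite to the addressed half. At most $n$ chains enter that half, and it offers $n$ copies each of $\alpha_i$ and $\beta_i$. ∎

*Proof of Theorem 2.* Fix a cell symbol $y$. The probes $P(a,y)$ with $|a|=n$ use $2n+1$ different chains $u$. Give each a new symbol $e_u$, and let $G$ be the disjoint union of the words $e_uu$. It has $2\sum_{i=1}^n(2i+n)+2n+2=4n^2+4n+2$ nodes. Put

$$t_a=\prod_{u\notin P(a,y)}e_uu\ \prod_{u\in P(a,y)}e_u .$$

For a perfect word $d$, the word $t_ad$ covers $G$ exactly when $d$ covers $P(a,y)$, that is, when cell $a$ holds $y$. Fix $y'\ne y$. The $2^{2^n}$ perfect words with cells in $\{y,y'\}$ are pairwise distinguished by the prefixes $t_a$, so they must lead to different states. ∎

*Proof of Proposition 2.* Fix a shape. If some array is unsound, the shape contributes to neither count. Otherwise Proposition 1 applies. Since the alphabets are disjoint, a test is covered exactly when each of its probes is.

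Suppose some cell is invisible. Flip the marks of all visible cells after the first invisible one. This involution preserves the shape and conditions 1–3. It preserves condition 4, because cell 0 is not flipped and consecutive visible cells are treated alike. If the last cell is visible, it is flipped, so condition 5 for $z$ becomes condition 5 for $1-z$. The shape thus contributes equally to both counts.

Suppose all cells are visible. A word then covers no $z$-test exactly when all marks are 0 and the three arrays hold the same satisfying assignment, with last variable $z$. The shape contributes $g$ to the difference. ∎

*Proof of Proposition 3.* Whether a selection from the list of chains forms a $z$-test can be decided in polynomial time. Hence we can construct a CNF formula $\Psi$ with a variable for each chain, a variable $\zeta$, and auxiliary variables, such that a selection and a value of $\zeta$ extend to a satisfying assignment exactly when the selection is a $\zeta$-test. Let $\Psi_z$ be $\Psi$ with the unit clause $\zeta=z$ added.

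Introduce a symbol $r_v$ for each variable $v$, and a symbol $e_C$ for each clause $C$ of $\Psi_0$ or $\Psi_1$. For a literal $\lambda$ of $v$, let $u_\lambda$ be $r_v$ followed by the chain of $v$ if $\lambda$ is a positive chain literal, and just $r_v$ otherwise.

The episode $\Lambda_z$ contains all the chains $u_\lambda$. For each $C\in\Psi_z$ and $\lambda\in C$, it also has a node labelled $e_C$ with an edge to the first node of $u_\lambda$. Put

$$t=\prod_Ce_C^{|C|-1}\ \prod_\lambda u_\lambda\ \prod_Ce_C\ \prod_vr_v\ \dashv .$$

Given an embedding of $\Lambda_z$ in $td$, call a literal true if its first node uses the last $r_v$. Each variable has at most one true literal. For $C\in\Psi_z$, the last $e_C$ must be used, so $C$ contains a true literal. Set the remaining variables to false. The selected chains form a $z$-test, and they are embedded disjointly in $d$.

Conversely, take a satisfying assignment for a $z$-test covered by $d$. Map the false literals to their copies in $\prod u_\lambda$. Map the true literals to the last $r_v$ and into $d$. In each clause, give the last $e_C$ to a true literal and the early copies to the other literals. ∎

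*Proof of Proposition 4.* The new symbols are $f,\natural,o,c$. Let $v$ be a concatenation of words covering $B_1,\dots,B_m$, and put

$$B=(f\natural)\parallel(B_1;\natural)\parallel\cdots\parallel(B_m;\natural),\qquad u=t\,\natural\,f\,v\,\natural^m .$$

**Claim.** A word $R$ covers $H_z;u$ but not $B$ if and only if $R=W\natural Z$, where

- $Z$ has exactly $m$ symbols $\natural$ and covers $fv\natural^m$;
- $W$ has no $f$, covers $H_z;t$, and covers no $B_i$.

Suppose $R$ covers $H_z;u$ but not $B$, and split it at its $(m+1)$th last $\natural$. Then $W$ covers $H_z;t$, and a copy of $v$ precedes the last $m$ symbols $\natural$. An $f$ in $W$ would complete an embedding of $B$. So there is none, and $Z$ covers $fv\natural^m$. If $W$ covered some $B_i$, the other $m$ components of $B$ would fit in $Z$, again a contradiction.

Conversely, such a word covers $H_z;u$. In an embedding of $B$, some $\natural$-node would lie at or before the split, so $W$ would cover $f$ or some $B_i$. This proves the claim.

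Now define $Q$ with two components. The first has chains $o_j\to x_j\to y_j$ for $j=0,1$, labelled $o,x,y_j$, and edges $o_j\to y_{1-j}$. Both $y$-nodes precede a chain $uc$. The second component is $o;B;c$, and we call its end nodes $o_B,c_B$. Obtain $Q_z$ by adding the edge $o_{1-z}\to c_B$.

The $o$-nodes are sources and the $c$-nodes are sinks. We may therefore assume that an embedding in $w$ uses the first three $o$'s and the last two $c$'s. If the third $o$ precedes both of these $c$'s, the added edge holds automatically. If it follows both, or if these symbols do not exist, there is no embedding. Only the remaining words contribute to the difference. They have a unique form

$$w=w'\,o\,R\,c\,w'',$$

where $w'$ has exactly two $o$'s and at least one $c$, and $R,w''$ have no $c$.

The node at the displayed $o$ has only one $c$-node among its descendants, so it is $o_B$ or $o_z$. In the latter case, $x_{1-z}$ lies in $w'$ or in $R$. Thus $w$ covers $Q_z$ exactly when one of the following holds.

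- (I) $w'$ covers the first component of $Q$, and $R$ covers $B$.
- (II) $w'$ covers the second component extended by an $o$-node with edges to $c_B$ and to a new $x$-node, and $R$ covers $H_z;u$.
- (III) $w'$ covers the episode in (II) without the new $x$-node, and $R$ covers $(xy_0\parallel xy_1);u$.

Fix $w'$, $w''$ and $|R|$. Only the condition on $R$ in (II) depends on $z$, so the contribution is zero unless $w'$ satisfies its part of (II). In that case (III) implies (II).

If $w'$ fails its part of (I), we are comparing the numbers of words $R$ that cover $H_0;u$ and $H_1;u$. These are equal: exchange $y_0$ and $y_1$ in the shortest prefix covering $H_0$.

If $w'$ satisfies its parts of both (I) and (II), only words $R$ that do not cover $B$ contribute, and the claim describes them. Deleting $o$ and $\natural$ from $W$ leaves a word counted by some $A_z(j)$.

Let $\theta(\ell,j)$ count the choices of $w',w'',Z$ and of the deleted symbols that give total length $\ell$. It is independent of $z$ and of the remaining word. Suitable $w'$ and $Z$ of polynomial length exist, and $w''$ can have any length, which gives the positivity statement. ∎

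*Proof of Proposition 5.* Take $t,\Lambda_z$ from Proposition 3 and new symbols $x,y_0,y_1$. Put $h_z=y_{1-z}xy_z$. Apply Proposition 4, forbidding

- (a) $xy_0y_1t$ and $xy_1y_0t$;
- (b) every word obtained from $h_0t$ or $h_1t$ by inserting one symbol somewhere before $\dashv$;
- (c) $\dashv y$, for every non-data symbol $y$;
- (d) $h_0;\Lambda_0$ and $h_1;\Lambda_1$.

A word that covers $H_z;t$ and avoids (a) covers $h_zt$. If it also avoids (b), it starts with $h_zt$. If it also avoids (c), it equals $h_ztd$ for a data word $d$.

Conversely, $h_ztd$ avoids (a)–(c), because it has only one $\dashv$. It avoids (d) exactly when $d$ covers no $z$-test. Hence $A_z(j)=D_z(j-|t|-3)$.

In Proposition 2, $h(\ell)=0$ for $\ell<2^n$. Three perfect words show that $h(\ell)>0$ for some $\ell\le3(4n+2)2^n$. The result follows for large $n$. ∎

*Proof of Proposition 6.* Start after the last $o$ of block $i-2$ and no later than the last $o$ of block $i-1$. The earliest $oc$ then ends at $e(i-1)$, so the earliest completion of $G_z$ is $T_z(i)$. A start gives a minimal window exactly when advancing it by one position delays the completion. This proves the first claim.

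The following procedure computes $T_z(i)$.

1. Complete $U$ as early as possible from the start of block $i$.
2. Take the next $o$ and then the next $c$, which ends some block $j-1$.
3. From the start of block $j$, complete $Q_0,Q_1$ at their earliest positions $t_0,t_1$.
4. Put $o^*$ on the first unused $o$ from block $i$ onwards. Place $c_0,c_1$ so as to finish as early as possible.

The only possible conflict in making these choices is that $o^*$ occupies the $o$ wanted in step 2. We can then exchange the two nodes, after which $o^*$ still precedes $Q_z$ and hence $c_z$.

If block $i$ is not tight, it has an unused $o$. Then $o^*$ precedes block $j$, its edge to $c_z$ is irrelevant, and $T_0(i)=T_1(i)$.

If block $i$ is tight, then $j=i+1$, and the first $c$ after $o^*$ is $e(i+1)$. There are three cases.

- Both $t_0,t_1$ exceed $e(i+1)$. The edge is again irrelevant.
- Exactly one does. Both episodes finish at the first $c$ after it.
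- Neither does, so the block is full. Since $c_z$ cannot use an inner $c$, we finish at $e(i+1)$ if $c_{1-z}$ can use one, and at the next $c$ otherwise. ∎

*Proof of Proposition 7.* We first show that

$$\mathbf 1\{T_0(i-1)<T_0(i)\}-\mathbf 1\{T_1(i-1)<T_1(i)\}=\mathbf 1\{i-1\text{ not quick},\ i\text{ tight}\}\,\big(E_0(i+1)-E_1(i+1)\big). \tag{2}$$

Call $i$ *critical* if block $i$ is tight and $E_0(i+1)\ne E_1(i+1)$. These are exactly the indices with $T_0(i)\neq T_1(i)$. If neither $i-1$ nor $i$ is critical, both sides vanish.

If $i-1$ is critical, then $T_z(i-1)$ is at most the first $c$ after $e(i)$, while $T_z(i)$ is at least the second. Block $i-1$ is quick, so again both sides vanish.

Suppose that only $i$ is critical. If block $i-1$ is quick, the procedure started there can use $e(i)$ and an inner $c$ of block $i+1$ for its final nodes. Both indicators on the left are then 1. If block $i-1$ is not quick, the procedure reads $Q_0,Q_1$ in block $i+1$, with $o^*$ already placed, and finishes at $e(i+1)$. The indicator for $z$ is then $1-E_{1-z}(i+1)$. This proves (2).

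Let $\nu\ge M^{-2}$ be the probability that a block is not quick, and let $\tau\ge M^{-N}$ be the probability that it is tight. With $\eta=\mathrm E[E_0-E_1]$, equation (2) gives

$$p_0-p_1=\nu\tau\eta/(2A). \tag{3}$$

To evaluate $\eta$, generate a block by letting each core symbol arrive according to an independent Poisson process of rate 1. Let $\Phi_z(t)$ be the probability that $Q_z$ is covered by time $t$, and put

$$\Delta(t)=\Phi_0(t)-\Phi_1(t)=\sum_\ell\delta(\ell)\,e^{-kt}(kt)^\ell/\ell! .$$

Let $X$ be the time of the last inner $c$, or 0 if there is none. Let $Y$ be the time at which the block ends. By independence,

$$\eta=\mathrm E[\Phi_0(X)\Phi_1(Y)-\Phi_1(X)\Phi_0(Y)]=\mathrm E[\Delta(X)\Phi_1(Y)]-\mathrm E[\Phi_1(X)\Delta(Y)].$$

If $g=0$, this is zero. Exchanging the indices 0 and 1 reverses the signs of $\delta$ and $\eta$, so it remains to treat $g>0$.

Put $I_j=\int_0^\infty t^j|\Delta(t)|e^{-t}\,dt$. The density of $X$ on $t>0$ is $e^{-t}/2$, so the first expectation is at most $I_0$.

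The joint density of the first $o$ being at $u$ and $Y=t$ is $e^{-t}$ for $u<t$. Given these values, the mean of $\Phi_1(X)$ is $\Pr(R\le u)$, where $R$ is the waiting time of $Q_1;c$. Following one linear extension shows $\mathrm ER\le N-1$. Hence $\int_0^t\Pr(R\le u)\,du\ge t-N+1$, and so $-\eta\ge I_1-NI_0$.

Direct integration gives

$$I_0=\sum_\ell\frac{\delta(\ell)k^\ell}{(k+1)^{\ell+1}},\qquad I_1=\sum_\ell\frac{(\ell+1)\,\delta(\ell)k^\ell}{(k+1)^{\ell+2}} .$$

Only $\ell\ge2^n$ contributes, so $I_1\ge2NI_0$ for large $n$. Moreover, $\delta(\ell)k^\ell$ is a positive integer at $\ell=3^n$. Therefore $\eta<0$ and

$$|\eta|\ge I_1/2\ge\tfrac12(k+1)^{-3^n-2}. \tag{4}$$

Together with (3), this proves the proposition. ∎

*Proof of Proposition 8.* The *profile* of a full block consists of the positions of its control symbols among its core symbols, together with a pair $(j_0,j_1)$. Here $j_z$ counts the control symbols that precede the completion of $Q_z$, read from the start of the block. The *mirror* of a profile exchanges $j_0$ and $j_1$.

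Call a block *shielded* if it and its predecessor are full. Each reading in steps 1 and 3 of the procedure begins at the start of a block, and ends no later than in the first full block it meets. A shielded block is therefore read only from its start, and it affects $T_z$ only through its profile.

Mirroring such a profile does not affect tightness. It does not affect steps 1 and 2, which use only the later completion. When $o^*$ precedes block $j$, the result of step 4 is symmetric in $t_0,t_1$. When block $i$ is tight and block $i+1$ is not full, step 3 meets no shielded block. In the remaining case, mirroring block $i+1$ exchanges $T_0(i)$ and $T_1(i)$.

*The coupling.* Let $\varepsilon$ be the sum of $|\Pr(P)-\Pr(\bar P)|$ over unordered pairs $\{P,\bar P\}$ of mirror profiles. Within each pair, match the largest possible probability mass to the mirror, and match the rest to itself. This defines a random replacement of full blocks that preserves their distribution.

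Apply this replacement independently to every shielded block of the random core sequence. The pattern of full blocks is unchanged, and given this pattern the blocks are independent. The new sequence therefore has the same law as the old one. Use $G_0$ in the old sequence and $G_1$ in the new one, and insert the same blanks in both.

Call a shielded block *bad* if its profile was not mirrored. The two completion positions for $i$ agree unless block $i$ is tight and block $i+1$ is bad. Call such an $i$ *exceptional*. This event has probability $\tau\varepsilon$.

*Bounding $\varepsilon$.* Generate a block by first choosing the type of each position: $o$, $c$, $\Sigma_0$ or $\Sigma_1$. The number of $\Sigma_z$-symbols needed to cover $Q_z$ has distribution function $F_z$. Generate these two numbers by inverting $F_z$ at independent uniform variables $\xi_z$. Obtain a twin with the same law by exchanging the types $\Sigma_0,\Sigma_1$ and the variables $\xi_0,\xi_1$.

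Say that a *mismatch* occurs if some $\xi_z$ lies between $F_0(\ell)$ and $F_1(\ell)$, where $\ell$ is the number of $\Sigma_z$-symbols before some control symbol of the block. Without a mismatch, the twin is full exactly when the block is, and it has the mirror profile. So $\varepsilon$ is at most the probability of a mismatch.

If $g=0$, mismatches have probability zero and we are done. Otherwise, use the Poisson representation. Control symbols arrive at rate 2, and $\Pr(Y>t)=(1+t)e^{-t}$. A union bound and (4) give

$$\varepsilon\le4\int_0^\infty(1+t)e^{-t}|\Delta(t)|\,dt=4(I_0+I_1)\le16|\eta| .$$

A mismatch needs more than $2^n$ core symbols. The profiles of shorter blocks therefore have the same probabilities as their mirrors, and such blocks are never bad.

*Discrepant windows.* Consider a discrepant window with index $j$ in the sense of Proposition 6. Either $j$ is exceptional, or $j+1$ is exceptional and the common completion position for $j$ equals one of the two positions for $j+1$. Hence each exceptional $i$ accounts for at most three discrepant windows. Each of them contains the bad block $i+1$ and lies within blocks $i-2,\dots,i+2$.

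The core length $J$ of these five blocks is a sum of ten geometric variables of mean $M$. Thus $\mathrm E[J;\,J>4^n]\le\exp(-4^n/\mathrm{poly}(n))$. By (4), this is less than $\tau|\eta|$ for large $n$. It follows that

$$\mathrm E[J;\ i\text{ exceptional}]\le4^n\tau\varepsilon+\tau|\eta|\le17\cdot4^n\,\tau|\eta| .$$

Multiplying by $3/(2A)$ and using (3) gives the bound $K\kappa$. ∎

*Proof of Proposition 9.* Put $\lambda=M/A=1/(64M)$ and $\vartheta=\lambda^{N-1}$. The distances between consecutive core symbols are independent geometric variables with parameter $\lambda$. Given the core sequences, a window of core length $\ell\ge N$ therefore has expected weight

$$\tfrac12\big(\lambda/(1+\lambda)\big)^{\ell-1}\le\lambda^{\ell-1}\le\vartheta .$$

Minimal windows are not nested, so this window meets at most $2\ell$ windows of its own family.

For both episodes we have

$$\frac1{NA}\le p\le1,\quad (2A)^{-N}\le q\le p\vartheta,\quad S_{11}\le2NA,\quad S_{\omega1}\le2N\vartheta,\quad S_{\omega\omega}\ge(4A)^{-N}.$$

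To see this, fix one linear extension. Its waiting time has mean $NA$. Each of its successive disjoint occurrences contains a minimal window, which bounds $p$. Its waiting time also bounds the length of a minimal window starting at position 1, which bounds $S_{11}$. An occurrence without gaps gives the lower bounds on $q$ and $S_{\omega\omega}$. The other bounds follow from the weight estimate.

Our choice of $A$ gives

$$\vartheta^2(4A)^N=(64M)^2\,16^{-N}\le\mathrm{poly}(n)\,16^{-n}. \tag{5}$$

By (1), $V\ge(4A)^{-N}-4N\vartheta^2\ge\frac12(4A)^{-N}$, so the scores are defined. If $g=0$, the two families of windows have the same law and all statistics agree. Assume from now on that $g\ne0$, so that $\kappa>0$.

Write $\partial f=f_0-f_1$. A discrepant window has weight at most $2^{-2^n}\le\vartheta^2/K$. If its core length is $\ell$, it belongs to at most $4\ell$ ordered pairs of intersecting windows. Proposition 8 therefore gives

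$$|\partial q|\le\kappa\vartheta^2,\qquad|\partial S_{11}|\le4K\kappa,\qquad|\partial S_{\omega1}|\le4K\kappa\vartheta,\qquad|\partial S_{\omega\omega}|\le4\kappa\vartheta^2 .$$

We have $\partial\mu=(\partial q-\mu_1\,\partial p)/p_0$ and $\mu_1\ge(2A)^{-N}>\vartheta^2$. Hence $\partial\mu$ has the sign of $-\partial p$, which is the sign of $g$. Also $|\partial\mu|\le2NA\kappa\vartheta$.

Substituting these bounds in (1) yields $|\partial V|\le\mathrm{poly}(n)\,4^n\kappa\vartheta^2$. By (5),

$$|\partial\log V|\le\mathrm{poly}(n)\,4^{-n}\kappa=o(\kappa).$$

Finally, $\vartheta=o(r)$ for $r=2^{-N}$. Thus $0<rp_z-q_z\le r$, and $\partial(rp-q)=(1+o(1))\,r\,\partial p$. So $\partial\log(rp-q)$ has the sign of $\partial p$ and absolute value at least $(1-o(1))\kappa$. It dominates the change in $\log\sqrt V$. Hence $sc_0-sc_1$ has the sign of $\partial p$, which is the sign of $-g$. ∎

*Proof of Proposition 10.* Let #EXP be the class of functions counting the accepting paths of nondeterministic exponential-time machines. We show that $F(L)$, the waiting time, $p$, $q$ and each $S_{ff'}$ is a #EXP function divided by a positive integer computable in exponential time. For $F(L)$, guess the word and branch according to its integer-scaled probability.

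A *prefix episode* of $G$ is a subepisode closed under taking parents. For a word $v$, let $\mathcal R(v)$ be the set of prefix episodes it covers. This set has at most $2^N$ elements and only grows as $v$ is extended. Moreover, $\mathcal R(va)$ can be computed from $\mathcal R(v)$ and $a$ in exponential time. If $G\notin\mathcal R(v)$, some symbol enlarges the set.

By stationarity, the terms of $S_{ff'}$ with $W\ne W'$ form two sums of the following kind. The sum ranges over words $w$ with positions $1<i\le j<|w|$ such that $w[1,j]$ and $w[i,|w|]$ are minimal windows. The summand is

$$\Pr(w)\,\rho^{e_1j+e_2(|w|-i+1)},\qquad e_1,e_2\in\{0,1\}.$$

Track $\mathcal R$ from the four starting positions $1,2,i,i+1$. Call a position *active* if it is 1 or $i$, or if it changes a tracked set. There are at most $J=4\cdot2^N+2$ active positions. The list of their symbols, with $i$ marked, determines whether the conditions hold.

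Between consecutive active positions we may insert any word over the set $\Gamma$ of symbols that change none of the sets started so far. One of the two windows is still unfinished, so $\Gamma\ne\Sigma$. Summing over the insertions gives a factor $(1-\rho^e\Pr(\Gamma))^{-1}$ with $e\in\{0,1,2\}$.

Each list thus contributes a product of at most $J$ such factors and at most $J$ factors $\rho^e\Pr(a)$. The $J$th power of the product of the denominators of all possible factors is a common denominator, and it has exponentially many bits. Guessing a list and branching according to its scaled contribution gives the required #EXP function.

The same argument, with fewer tracked sets, handles $p$, $q$ and the terms with $W=W'$. It also handles the waiting time, which is the sum of $\Pr(w)$ over all words $w$ that do not cover $G$.

The observed averages $r$ are computable in exponential time. By (1), comparing scores amounts to comparing the values $(rp-q)\,|rp-q|/V$. After clearing denominators, each ranking problem is therefore a fixed Boolean combination of sign conditions on fixed integer polynomials in #EXP functions.

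Differences of #P functions are closed under addition, subtraction and multiplication, and their positivity is decidable in PP (Fenner et al. 1994). PP is closed under Boolean operations (Beigel et al. 1995). Applying these facts to exponentially padded inputs proves membership in PEXP. ∎
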